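# On the Optimal Semi-Contraction Factor for Augmented Systems on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang and Zheng [J. Comput. Math. 28 (2010), pp. 901–912] estimated contraction and semi-contraction factors of the GSOR method, because a spectral radius does not control finitely many steps. We determine the best possible finite-step error for the singular augmented systems of decentralized optimization. The local functions are smooth and strongly convex with condition number κ > 1, and the gossip matrix has condition number at most χ, where χ > 1. We construct a stationary GSOR-type method, using exact local solves and one exchange of vectors per step, which contracts an explicit seminorm by ρ = (√(κχ) − 1)/(√(κχ) + 1). For every k ≥ 1, its worst-case duality gap after k exchanges, relative to the initial disagreement, is exactly the smallest among all decentralized linear-span methods. Its worst-case distance to the solution is within a factor 2 of the smallest. The competing methods may know the graph and use unlimited local work and unlimited messages. The lower bounds are obtained on regular graphs which depend on k.

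*Mathematics subject classification:* 65F10, 65K05, 90C25, 68W15.

*Key words:* Semi-contraction factor, Augmented system, GSOR method, Decentralized optimization, Communication complexity.

## 1. Introduction

Consider the augmented system

$$\nabla f(x)+By=0,\qquad -B^Tx=q, \tag{1.1}$$

with $B\in\mathbb R^{m\times n}$ of any rank. Two assumptions hold throughout.

- **(A1)** $f$ is $\ell$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\ell<L$.
- **(A2)** The nonzero eigenvalues of $B^TB$ lie in $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$, and $q$ lies in the range $\mathcal R(B^T)$.

Then (1.1) has exactly one solution $(x_*,y_*)$ with $y_*\in\mathcal R(B^T)$. The choice $f(x)=\frac12x^TAx-b^Tx$ gives the augmented linear system of [3,5]. Symmetric positive definite preconditioners can be absorbed by changing variables. We write

$$\kappa=\frac L\ell,\quad \chi=\frac{\mu_{\max}}{\mu_{\min}},\quad \alpha=\frac{\mu_{\min}}L,\quad \beta=\frac{\mu_{\max}}\ell,\quad K=\sqrt{\kappa\chi},\quad \rho=\frac{K-1}{K+1}.$$

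An important singular case is decentralized optimization. Node $i$ of a graph holds a function $f_i$, and the nodes minimize $\sum_if_i$ by exchanging vectors with their neighbours. Here $f(x)=\sum_if_i(x_i)$, and $B^Tx=0$ says that all $x_i$ agree.

For (1.1), the generalized successive overrelaxation method reads as follows.

**Method 1.1** ([3], the GSOR method). For $k=0,1,\dots$, set

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega(\nabla f)^{-1}(-By^{(k)}),\qquad y^{(k+1)}=y^{(k)}+\tau(B^Tx^{(k+1)}+q).$$

For quadratic $f$, the parameters $\omega=1-\rho^2$ and $\tau=1/\sqrt{\alpha\beta}$ give the asymptotic factor $\rho$. For other $f$ they may produce cycles [12]. Even in the linear case, the error after a given number of steps is governed by norms rather than eigenvalues. This led Chen, Jiang and Zheng [5] to define contraction and semi-contraction factors and to find parameters for which they are below one. They left the minimization of these factors unsolved. We take up the question behind their work: how small can the error be after $k$ steps, and which method achieves this?

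On networks, the known answer leaves a constant factor in the exponent undetermined. After work of Arjevani and Shamir [2], Scaman et al. [15] showed that $\Theta(K\log(1/\varepsilon))$ communication rounds are necessary and sufficient for accuracy $\varepsilon$. Gradient-based methods of optimal order, for networks or general constraints, appear in [6,11,14]. Rates of particular methods are studied in [13,16]. The triple momentum method [17], applied to the dual problem, gives the factor $1-1/K$. This cannot be improved if the dual function is treated as a black box [8]. To our knowledge, the optimal factor on networks has not been determined before.

We show that this factor is $\rho$, and that the optimal error after $k\ge1$ rounds is described by

$$\gamma_k=\frac{2\rho^k}{(1+\rho)\sqrt\alpha}. \tag{1.2}$$

More precisely, let $\chi>1$, use the linear-span model of [15], and count only communication. If $R$ is the initial disagreement, the optimal worst-case duality gap is exactly $\frac12\gamma_k^2R^2$. The optimal distance to the solution is determined within a factor 2.

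The upper bound needs an iteration that keeps the linear GSOR factor for nonlinear $f$. The lower bound must cover far more than Krylov methods, since nodes may act differently, use the whole graph, and send any number of vectors. We handle this by planting a small augmented linear system in a regular graph so that these extra powers give no advantage.

Section 2 presents the method and its error bounds. Section 3 proves optimality on networks. Section 4 contains two examples.

## 2. Formulas of the Semi-Contraction Factor and the Finite-Step Error

**Method 2.1** (the reflected GSOR method). Given $y^{(0)}\in\mathcal R(B^T)$, solve $\nabla f(x^{(0)})=-By^{(0)}$, and put $s^{(0)}=Lx^{(0)}-\nabla f(x^{(0)})$ and $v^{(0)}=y^{(0)}$. For $k=0,1,\dots$, find $x^{(k)}$ from

$$(\kappa-K)\nabla f(x^{(k)})+(K-1)Lx^{(k)}=(K-1)s^{(k)}-(\kappa-1)By^{(k)}, \tag{2.1}$$

and set

$$\begin{aligned}
s^{(k+1)}&=(1+\rho)\big(Lx^{(k)}-\nabla f(x^{(k)})\big)-\rho s^{(k)},\\
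v^{(k+1)}&=\rho v^{(k)}+(1-\rho)y^{(k)},\\
y^{(k+1)}&=\rho y^{(k)}+(1-\rho)\Big(v^{(k+1)}+\frac{B^T(s^{(k+1)}-Bv^{(k+1)})+Lq}{\mu_{\min}}\Big).
\end{aligned} \tag{2.2}$$

The output after $k\ge1$ steps is

$$\hat y^{(k)}=\frac{y^{(k)}+\rho y^{(k-1)}}{1+\rho},\qquad \hat x^{(k)}=(\nabla f)^{-1}(-B\hat y^{(k)}).$$

Put $a(x)=\nabla f(x)-\ell x$ and $c(x)=Lx-\nabla f(x)$. These are gradients of convex functions, and

$$a+c=(L-\ell)x,\qquad \kappa a+c=(\kappa-1)\nabla f,\qquad \langle a(x)-a(x'),\,c(x)-c(x')\rangle\ge0. \tag{2.3}$$

The last relation is the cocoercivity of $a$. The left side of (2.1) equals $\kappa a+Kc$, which is the gradient of a smooth strongly convex function. Hence (2.1) has a unique solution. For $k=0$ this solution is the given $x^{(0)}$, by (2.3).

Eliminating $s$ and $v$ gives, for $k\ge1$,

$$y^{(k+1)}=(2-\omega)y^{(k)}-(1-\omega)y^{(k-1)}+\omega\tau(B^T\tilde x^{(k)}+q),$$

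where $\omega,\tau$ are the GSOR parameters above and $\tilde x^{(k)}=x^{(k)}-(\nabla f(x^{(k)})+By^{(k)})/\ell$. This is the GSOR recurrence with $\tilde x^{(k)}$ in place of the exact solve. The reflection in the update of $s$ is modelled on Peaceman–Rachford splitting (see [9]). The use of (2.3) in an energy identity follows [12].

One step defines a map $\mathcal H$ on states $z=(\xi,y)$, where $\xi=(s,v)\in\mathbb R^m\times\mathcal R(B^T)$ and $y\in\mathcal R(B^T)$. Define

$$[\xi,\xi']=\frac{\langle s,s'\rangle}{(\kappa-1)\mu_{\min}}+\frac{\langle Bv,Bv'\rangle}{\mu_{\min}}-\langle v,v'\rangle .$$

This form is positive semidefinite by (A2). We write $[\xi]^2=[\xi,\xi]$ and set

$$My=\big(-(\kappa-1)By,\ y\big),\qquad M^*\xi=\frac{B^T(Bv-s)}{\mu_{\min}}-v .$$

Then $[\xi,My]=\langle M^*\xi,y\rangle$ and $[My]^2=\kappa\|By\|^2/\mu_{\min}-\|y\|^2$. Together with the Cauchy–Schwarz inequality, this gives

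$$[My]^2\le(K^2-1)\|y\|^2,\qquad \|M^*\xi\|^2\le(K^2-1)[\xi]^2. \tag{2.4}$$

Since $(1-\rho)^2(K^2-1)=4\rho$, the formula

$$|||z|||^2=\rho[\xi]^2+(1-\rho)[\xi,My]+\|y\|^2$$

defines a seminorm. It depends on $f$ only through $\kappa$.

**Theorem 2.1.** *Under* (A1) *and* (A2), *any two states satisfy*

$$|||\mathcal H(z)-\mathcal H(z')|||\le\rho\,|||z-z'|||.$$

*Proof.* Let each letter denote the difference of the corresponding quantities for the two states, and let $+$ mark updated values. By (2.1) and (2.2),

$$\frac{s^+-\rho s}{1-\rho}=Kc-(K-1)s=-(\kappa-1)By-\kappa a .$$

With $u=(\kappa a,0)$, the step therefore becomes

$$\xi^+=\rho\xi+(1-\rho)(My-u),\qquad y^+=\rho y-(1-\rho)M^*\xi^+. \tag{2.5}$$

The first component of $\hat\xi=(\xi^++\rho\xi)/(1+\rho)$ is $c$. Thus

$$\alpha[u,\hat\xi]=\frac{\langle a,c\rangle}{L-\ell}\ge0. \tag{2.6}$$

The second equation of (2.5) gives

$$|||z^+|||^2=\rho[\xi^+]^2+\rho\langle y^+,y\rangle=\rho[\xi^+]^2+\rho^2\|y\|^2-\rho(1-\rho)[\xi^+,My].$$

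Consequently,

$$|||z^+|||^2-\rho^2|||z|||^2=\rho\big[\xi^++\rho\xi,\ \xi^+-\rho\xi-(1-\rho)My\big]=-\rho(1-\rho^2)[\hat\xi,u]\le0. \qquad\square$$

We measure the error by the Bregman distance

$$D(x)=f(x_*)-f(x)-\langle\nabla f(x),x_*-x\rangle .$$

In the linear case, $2D(x)=\|x-x_*\|_A^2$. The next proof applies Theorem 2.1 to consecutive iterates, a choice suggested by the time-reversal duality of [10].

**Theorem 2.2.** *Under* (A1) *and* (A2), *Method 2.1 satisfies, for every $k\ge1$,*

$$\ell\|\hat x^{(k)}-x_*\|^2\le2D(\hat x^{(k)})\le\gamma_k^2\,\|B^Tx^{(0)}+q\|^2 .$$

*Proof.* The first inequality is strong convexity. For the second, note that $(s,v,y)=(c(x_*),y_*,y_*)$ is a fixed point of $\mathcal H$, for which (2.1) returns $x_*$. Use the notation of the previous proof for the difference between $z^{(k-1)}$ and this fixed point. Put

$$\hat y=\hat y^{(k)}-y_*,\qquad e=\frac1K,\qquad t=1-e=\frac{2\rho}{1+\rho}.$$

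(a) *A bound from convexity.* Let $F=f(x_*+\cdot)-f(x_*)-\langle\nabla f(x_*),\cdot\rangle$ and $F_0=F-\frac\ell2\|\cdot\|^2$. Then $D(\hat x^{(k)})=F^*(-B\hat y)$, where $F^*$ is the convex conjugate.

The function $F_0$ is convex and $(L-\ell)$-smooth, with minimum $F_0(0)=0$ and $\nabla F_0(x)=a$. Hence $F_0(x)\ge\|a\|^2/(2(L-\ell))$, and $\psi=F_0^*-\|\cdot\|^2/(2(L-\ell))$ is convex. Moreover, $\psi(0)=0$ and

$$\psi(a)=\langle a,x\rangle-F_0(x)-\frac{\|a\|^2}{2(L-\ell)}\le\frac{\langle a,c\rangle}{L-\ell}.$$

Now use $F^*(g)\le\|g-ta\|^2/(2\ell)+F_0^*(ta)$ and $\psi(ta)\le t\psi(a)$. We obtain

$$2D(\hat x^{(k)})\le\frac{\|B\hat y+ta\|^2}{\ell}+\frac{t^2\|a\|^2+2t\langle a,c\rangle}{L-\ell}=\alpha X, \tag{2.7}$$

where, by (2.6) and the definitions of $M$ and $[\cdot,\cdot]$,

$$X=[M\hat y-tu]^2+\|\hat y\|^2+2t[u,\hat\xi].$$

(b) *Comparison with the last increment.* Put $Z=My-u$, $P=\xi^+$ and $w=M^*P$. From (2.5),

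$$\hat y=ty-ew,\quad \hat\xi=(1+e)P-eZ,\quad \xi^+-\xi=\frac{1-\rho}{\rho}(Z-P),\quad y^+-y=-(1-\rho)(y+w).$$

Let $Y=t^2(1-\rho)^{-2}|||z^{(k)}-z^{(k-1)}|||^2$. Since $t/\rho=1+e$ and $t(1-\rho)/\rho=2e$,

$$\begin{aligned}
X&=[tZ-eMw]^2+\|ty-ew\|^2+2t\,[My-Z,\ (1+e)P-eZ],\\
Y&=(1-e^2)[Z-P]^2+t^2\|y+w\|^2-2te\,[Z-P,\ M(y+w)].
\end{aligned}$$

In $Y-X$, all terms containing $Z$ or $y$ cancel. What remains is

$$Y-X=\big((1-e^2)[P]^2-e^2\|w\|^2\big)+\big((1-e^2)\|w\|^2-e^2[Mw]^2\big).$$

Both brackets are nonnegative by (2.4). Hence $X\le Y$.

(c) *The first increment.* The initialization gives $\xi^{(1)}=\xi^{(0)}$ and

$$y^{(1)}-y^{(0)}=\frac{1-\rho}\alpha(B^Tx^{(0)}+q).$$

By Theorem 2.1, $Y\le t^2\rho^{2k-2}\alpha^{-2}\|B^Tx^{(0)}+q\|^2$. Inserting this in (2.7) completes the proof. $\square$

## 3. Descriptions of the Optimal Factors on Networks

A *network problem* consists of the following data.

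- A connected graph on $N$ nodes.
- A *gossip matrix* $W$. It is symmetric, its kernel consists of the constant vectors, its other eigenvalues lie in $[\mu_{\min},\mu_{\max}]$, and $W_{ij}=0$ for distinct nonadjacent nodes.
- Functions $f_1,\dots,f_N$ on $\mathbb R^d$, each satisfying (A1).

The numbers $N$ and $d$ are arbitrary. Let $\bar x$ minimize $\sum_if_i$, and let $x_i^{(0)}$ minimize $f_i$. The *initial disagreement* $R$ is defined by

$$R^2=\sum_{i,j}W_{ij}\langle x_i^{(0)},x_j^{(0)}\rangle .$$

We use the linear-span model of [15], with free local computation. Let $\mathcal M_i^0$ be the smallest linear subspace that $\nabla f_i$ maps into itself. Let $\mathcal M_i^{t+1}$ be the smallest such subspace containing $\mathcal M_i^t$ and $\mathcal M_j^t$ for every neighbour $j$ of $i$. After $k$ rounds, node $i$ may output any vectors in $\mathcal M_i^k$. Its choice may even depend on the whole problem.

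A primal output is a family $\hat x_i\in\mathcal M_i^k$. A dual output is a family $w_i\in\mathcal M_i^k$ with $\sum_iw_i=0$, and its duality gap is

$$G(w)=\sum_i\big(f_i(\bar x)+f_i^*(w_i)\big).$$

The optimal $k$-round errors are

$$\mathcal G_k=\sup\ \inf_w\frac{\sqrt{2G(w)}}R,\qquad \mathcal D_k=\sup\ \inf_{\hat x}\frac{\big(\ell\sum_i\|\hat x_i-\bar x\|^2\big)^{1/2}}R .$$

The suprema run over all network problems with $R>0$ and the given $\ell,L,\mu_{\min},\mu_{\max}$.

**Theorem 3.1.** *Let $\kappa>1$, $\chi>1$ and $k\ge1$. Then*

$$\mathcal G_k=\gamma_k,\qquad \tfrac12\gamma_k\le\mathcal D_k\le\gamma_k .$$

*In particular, $\mathcal G_k^{1/k}$ and $\mathcal D_k^{1/k}$ tend to $\rho$. Method 2.1 achieves the upper bounds for all $k$, with each node sending one vector per round. The lower bounds hold already for quadratic functions on simple regular graphs, with $W$ a multiple of the graph Laplacian.*

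The proof uses two lemmas. The first gives a small augmented linear system on which $k$ matrix products cannot do well. Put $\delta=(\chi-1)/(\chi+1)$.

**Lemma 3.1.** *Let $k\ge1$ and $0<\zeta<1$, and choose one of the inequalities* (a), (b) *below. There are a Euclidean space $H$, a symmetric operator $A_0$ on $H$ with eigenvalues $\ell$ and $L$, a matrix $B_0$, a vector $h_0$ with $\|B_0^Th_0\|=1$, and $A_0$-invariant subspaces $V_0\subset V_1\subset\cdots$ with $h_0\in V_0$, such that the following holds.*

*The operator*

$$T=I-\frac{2B_0B_0^T}{\mu_{\min}+\mu_{\max}}$$

*maps $V_t$ into $V_{t+1}$, and its eigenvalues other than $1$ are dyadic rationals in $(-\delta,\delta)$. If $h_*$ minimizes $\|h-h_0\|_{A_0}$ on $\ker B_0^T$ and $g_*=A_0(h_*-h_0)$, then the chosen inequality holds:*

(a) $\|w-g_*\|_{A_0^{-1}}\ge\zeta\gamma_k$ *for all* $w\in V_k\cap\mathcal R(B_0)$;

(b) $\sqrt\ell\,\|h-h_*\|\ge\frac12\zeta\gamma_k$ *for all* $h\in V_k$.

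*Proof.* Parametrize $[\alpha,\beta]$ by

$$\lambda=\alpha\cos^2\varphi+\beta\sin^2\varphi=\frac{\alpha\,|1-\rho \mathrm e^{-2\mathrm i\varphi}|^2}{(1-\rho)^2},\qquad 0\le\varphi\le\frac\pi2 .$$

*Step 1: two extremal polynomials.* Every real polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies

$$\max_{[\alpha,\beta]}\frac{|P(\lambda)|}{\sqrt\lambda}\ge\gamma_k,\qquad \max_{[\alpha,\beta]}\frac{|P(\lambda)|\sin\varphi}{\lambda}\ge\frac{\gamma_k}{2\sqrt\beta}. \tag{3.1}$$

These are weighted Chebyshev problems of a classical kind [1]. To prove (3.1), take

$$P_1=\frac{2\rho^k}{1-\rho^2}\operatorname{Re}\big(\mathrm e^{2\mathrm ik\varphi}(1-\rho \mathrm e^{-2\mathrm i\varphi})\big),\qquad
P_2=\frac{\rho^k\operatorname{Im}\big(\mathrm e^{\mathrm i(2k+1)\varphi}(1-\rho \mathrm e^{-2\mathrm i\varphi})^2\big)}{(1-\rho)(1+\rho)^2\sin\varphi}.$$

Both are polynomials of degree $k$ in $\cos2\varphi$, and hence in $\lambda$. Expanding in powers of $\mathrm e^{\mathrm i\varphi}$ and setting $\mathrm e^{2\mathrm i\varphi}=1/\rho$ gives $P_1(0)=P_2(0)=1$.

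The arguments of the two complex expressions run from $0$ to $k\pi$ and to $(k+\frac12)\pi$, respectively. Therefore $P_1/\sqrt\lambda$ and $P_2\sin\varphi/\lambda$ attain the bounds in (3.1) with alternating signs at $k+1$ points. If $P$ violated one of the bounds, the corresponding $P-P_j$ would have $k$ zeros in $(\alpha,\beta)$ and one at $0$. This would force $P=P_j$, a contradiction.

*Step 2: finitely many points.* Define

$$F_1(\lambda,p)=\lambda\Big(\frac1\lambda-p(\lambda)\Big)^2\quad(\deg p<k),$$

$$F_2(\lambda,p)=\frac1{\beta\sin^2\varphi}\Big(\frac{\beta\sin^2\varphi}\lambda-p(\lambda)\Big)^2\quad(\deg p\le k).$$

By (3.1), the supremum of $F_1$ over $(\alpha,\beta)$ is at least $\gamma_k^2$. The supremum of $F_2$ is infinite unless $p(\alpha)=0$. In that case $p=\beta\sin^2\varphi\cdot\tilde p$ with $\deg\tilde p<k$, and (3.1) bounds the supremum below by $\gamma_k^2/4$.

Let $(F,E)$ be $(F_1,\gamma_k^2)$ in case (a), and $(F_2,\gamma_k^2/4)$ in case (b). The points $\lambda\in(\alpha,\beta)$ for which $\delta\cos2\varphi$ is a dyadic rational are dense. So the closed sets $\{p:F(\lambda,p)\le\zeta^2E\}$, indexed by these points, have empty intersection. Any $k+1$ of them have compact intersection. Hence there are such points $\lambda_1,\dots,\lambda_J$, with $J\ge k+1$, for which $\max_jF(\lambda_j,p)>\zeta^2E$ for all $p$.

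This maximum is convex and coercive in $p$. At a minimizer, some convex combination of the active gradients vanishes. Write its weights as $r_j^2$. By convexity,

$$\sum_jr_j^2=1,\qquad \sum_jr_j^2F(\lambda_j,p)\ge\zeta^2E\quad\text{for all }p. \tag{3.2}$$

*Step 3: the system.* Let $H=(\mathbb R^2)^J$. Take $A_0$ and $B_0$ block diagonal, with $j$th blocks

$$A_0:\begin{pmatrix}L&0\\0&\ell\end{pmatrix},\qquad B_0:\begin{pmatrix}\sqrt{\mu_{\min}}\cos\varphi_j\\ \sqrt{\mu_{\max}}\sin\varphi_j\end{pmatrix},\qquad h_0:\begin{pmatrix}0\\ r_j/(\sqrt{\mu_{\max}}\sin\varphi_j)\end{pmatrix}.$$

Then $B_0^Th_0=r$ and $S:=B_0^TA_0^{-1}B_0=\operatorname{diag}(\lambda_j)$. The eigenvalues of $T$ are $1$ and $\delta\cos2\varphi_j$. Put

$$V_t=\Big\{\Big(r_j\cos\varphi_j\,p(\lambda_j),\ \frac{r_j\tilde p(\lambda_j)}{\sin\varphi_j}\Big)_{j}:\ \deg p<t,\ \deg\tilde p\le t\Big\}.$$

These spaces are $A_0$-invariant, and $h_0\in V_0$. Since $\cos^2\varphi$ and $\sin^2\varphi$ are affine in $\lambda$, we have $B_0B_0^TV_t\subset V_{t+1}$. Also, $g_*=-B_0S^{-1}r$.

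If $w\in V_k\cap\mathcal R(B_0)$, its first coordinates show that $w=-B_0p(S)r$ with $\deg p<k$. Thus $\|w-g_*\|^2_{A_0^{-1}}=\sum_jr_j^2F_1(\lambda_j,p)$, and (3.2) gives (a).

The second coordinate of the $j$th block of $h_*$ is

$$\frac{r_j}{\sqrt{\mu_{\max}}\sin\varphi_j}\Big(1-\frac{\beta\sin^2\varphi_j}{\lambda_j}\Big).$$

Thus each $h\in V_k$ satisfies $\ell\|h-h_*\|^2\ge\sum_jr_j^2F_2(\lambda_j,p)$ for some $p$ of degree at most $k$, and (3.2) gives (b). $\square$

The second lemma provides graphs in which distance acts like polynomial degree. Hamming graphs have this property through the Krawtchouk polynomials [7], but only for their own eigenvalues. To prescribe the eigenvalues, we use two results of Bilu and Linial [4].

- **(BL1)** There is an absolute constant $C$ such that the edges of any graph of maximum degree at most $\Delta$, where $\Delta\ge3$, can be given signs $\pm1$ for which the signed adjacency matrix has norm at most $\sigma_\Delta=C\sqrt{\Delta\log^3\Delta}$.
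- **(BL2)** The *2-lift* of a signed graph has nodes $(i,\pm1)$. For each edge $ij$ it joins $(i,\epsilon)$ to $(j,\epsilon\cdot\operatorname{sign}(ij))$. Its adjacency spectrum is the union, with multiplicities, of the unsigned and signed spectra.

**Lemma 3.2.** *Let $\Theta\subset(-\delta,\delta)$ be a nonempty finite set of dyadic rationals, let $k\ge1$, and let $0<\varepsilon<1$. There is a simple $\Delta$-regular graph on $N$ nodes whose adjacency eigenvalues, apart from a simple eigenvalue $\Delta$, lie in $[-\delta\Delta,\delta\Delta]$. It has a set $U$ of at least $(1-\varepsilon)N$ nodes and unit vectors $u_i^\theta\in\mathbb R^N$, for $i\in U$ and $\theta\in\Theta\cup\{1\}$, such that $u_i^1$ does not depend on $i$ and:*

(i) *if $i,j\in U$ and $\operatorname{dist}(i,j)\le k$, then $\theta\mapsto\langle u_i^\theta,u_j^\theta\rangle$ agrees on $\Theta\cup\{1\}$ with a polynomial of degree at most $\operatorname{dist}(i,j)$;*

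(ii) *$|\langle u_i^\theta,u_j^\theta\rangle-\theta|\le\varepsilon$ for adjacent $i,j\in U$;*

(iii) *$\|N^{-1}\sum_{i\in U}u_i^\theta\|^2\le(|\Theta|+2)\varepsilon$ for $\theta\in\Theta$.*

*Proof.* Choose a power of two, $Q$, such that each $\theta\in\Theta$ is the mean of a vector in $\{\pm1\}^Q$. Let $\eta$ be uniform among the sign vectors with mean $\theta$. The expected product of $b$ distinct entries of $\eta$ equals the $b$th elementary symmetric function of $\eta$ divided by $\binom Qb$. All power sums of $\eta$ equal $Q$ or $Q\theta$. By Newton's identities, this expectation is a polynomial $\mathcal K_b(\theta)$ of degree at most $b$. We have $\mathcal K_0=1$, $\mathcal K_1(\theta)=\theta$ and $\mathcal K_b(1)=1$.

*Step 1: the graph.* Fix $\Delta\ge3$ so large that $1/\Delta\le\delta$ and $\max_\Theta|\theta|+Q\sigma_\Delta/\Delta\le\delta$. Let $X_0$ be the complete graph on $\Delta+1$ nodes.

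Suppose $X_{a-1}$ has been built and has adjacency matrix $\mathsf A$. Split its edges according to the signs from (BL1), and repeat within each part until there are $Q$ parts. Make these choices by a fixed deterministic rule. Each split halves the previous error and adds at most $\sigma_\Delta/2$. So the adjacency matrices of the parts satisfy $\|\mathsf A_l-\mathsf A/Q\|\le\sigma_\Delta$.

Independently of the past, choose $\theta_a$ uniformly in $\Theta$, and then $\eta$ uniformly with mean $\theta_a$. Give part $l$ the sign $\eta_l$, and let $X_a$ be the 2-lift. For every outcome,

$$\Big\|\sum_l\eta_l\mathsf A_l\Big\|\le|\theta_a|\Delta+Q\sigma_\Delta\le\delta\Delta .$$

By (BL2), every $X_a$ has the required spectrum. Stop after $n_0$ lifts, with $n_0$ chosen below. A node then has the form $i=(i_0,\epsilon_1(i),\dots,\epsilon_{n_0}(i))$. For $\theta\in\Theta$, define the positive semidefinite matrix

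$$\Gamma^\theta_{ij}=\frac1{n_0}\sum_{a=1}^{n_0}|\Theta|\,\mathbf 1_{\{\theta_a=\theta\}}\,\epsilon_a(i)\epsilon_a(j). \tag{3.3}$$

*Step 2: approximate polynomials.* Fix a node $i$ and a walk of length $b\le k$ in $X_0$ starting at $i_0$. Lift the walk to start at $i$, and let $j$ be its endpoint.

The projection of the lifted walk to $X_{a-1}$ is determined before the $a$th random choice. So is the number $b_a\le b$ of parts that this projection uses an odd number of times. The value $\epsilon_a(i)\epsilon_a(j)$ is the product of the signs of these parts. Hence the $a$th summand in (3.3) has conditional mean $\mathcal K_{b_a}(\theta)$ and conditional second moment $|\Theta|$.

Let $p=n_0^{-1}\sum_a\mathcal K_{b_a}$. This polynomial has degree at most $b$ and satisfies $p(1)=1$. It equals $1$ for $b=0$ and $\theta$ for $b=1$. Orthogonality of martingale differences gives

$$\mathbb E\,|\Gamma_{ij}^\theta-p(\theta)|^2\le|\Theta|/n_0 .$$

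There are at most $\Lambda=(k+1)\Delta^k$ such walks from each node. Put $\nu=\varepsilon(1-\delta)/(2\Lambda)$. Let $U$ consist of the nodes $i$ for which $|\Gamma_{ij}^\theta-p(\theta)|\le\nu$ for all these walks and all $\theta\in\Theta$. By Chebyshev's inequality, the expected proportion of nodes outside $U$ is at most $\Lambda|\Theta|^2/(n_0\nu^2)$. Since $\Delta$ does not depend on $n_0$, we can choose $n_0$ and an outcome with $|U|\ge(1-\varepsilon)N$.

*Step 3: exact polynomials.* For each unordered pair $i,j\in U$ at distance at most $k$, including $i=j$, choose a shortest walk and call its polynomial $p_{ij}$. Let $E^\theta$ be the symmetric matrix on $U\times U$ with entries $p_{ij}(\theta)-\Gamma^\theta_{ij}$ for these pairs, and zero elsewhere. Its absolute row sums give $\|E^\theta\|\le\Lambda\nu=\varepsilon(1-\delta)/2$. Therefore

$$\tilde\Gamma^\theta=(1-\varepsilon)\big(\Gamma^\theta|_{U\times U}+E^\theta\big)+\varepsilon\Big(\frac{1+\theta}2\mathbf 1\mathbf 1^T+\frac{1-\theta}2I\Big)$$

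is positive semidefinite with unit diagonal. Let the $u_i^\theta$ have this Gram matrix, and let all $u_i^1$ be one fixed unit vector.

For $1\le\operatorname{dist}(i,j)\le k$, the Gram entry is $(1-\varepsilon)p_{ij}(\theta)+\varepsilon(1+\theta)/2$. This polynomial takes the value $1$ at $\theta=1$, which proves (i). Taking $p_{ij}(\theta)=\theta$ gives (ii).

Each $\epsilon_a$ sums to zero over all nodes, so $|\sum_{i\in U}\epsilon_a(i)|\le\varepsilon N$. Thus $N^{-2}\mathbf 1^T\tilde\Gamma^\theta\mathbf 1\le|\Theta|\varepsilon^2+2\varepsilon$, which proves (iii). $\square$

*Proof of Theorem 3.1.*

(a) *Upper bounds.* Apply Method 2.1 with $f(x)=\sum_if_i(x_i)$, $B=W^{1/2}\otimes I_d$, $q=0$ and $y^{(0)}=0$. Store $s$, $Bv$ and $By$. Each step then needs one product with $W\otimes I_d$, and all other operations are local.

Every local solve is a limit of gradient iterations, so it stays in the node's current subspace. Hence $\hat x^{(k)}$ and $w=-B\hat y^{(k)}$ are admissible outputs after $k$ rounds. We have $\sum_iw_i=0$, $G(w)=D(\hat x^{(k)})$ and $\|B^Tx^{(0)}\|=R$. Theorem 2.2 gives both upper bounds.

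(b) *Planting the small system.* Fix $\zeta<1$ and a system from Lemma 3.1. Let $\Theta\cup\{1\}$ be the spectrum of $T$, with spectral projectors $\Pi_\theta$. Take the graph of Lemma 3.2, with adjacency matrix $\mathsf A$, and put

$$W=\frac{\mu_{\min}+\mu_{\max}}2\Big(I-\frac{\mathsf A}\Delta\Big).$$

This is an admissible gossip matrix. Below, $o(1)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with the small system fixed.

Define $J_i:H\to\bigoplus_\theta\mathbb R^N\otimes\Pi_\theta H$ by

$$J_ih=(u_i^\theta\otimes\Pi_\theta h)_\theta\quad(i\in U),\qquad J_i=0\quad(i\notin U).$$

For $i\in U$, the map $J_i$ is an isometry, and its restriction to $\ker B_0^T=\Pi_1H$ does not depend on $i$. By Lemma 3.2(i), if $\operatorname{dist}(i,j)\le k$, then $J_i^TJ_j$ is a polynomial in $T$ of degree at most $\operatorname{dist}(i,j)$. Hence

$$J_i^TJ_jV_t\subset V_{t+\operatorname{dist}(i,j)}. \tag{3.4}$$

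Set

$$A_i=\ell I+J_i(A_0-\ell I)J_i^T,\qquad f_i(x)=\tfrac12\|x-J_ih_0\|_{A_i}^2 .$$

These functions satisfy (A1). Moreover, $A_iJ_i=J_iA_0$ and $x_i^{(0)}=J_ih_0$.

(c) *What a node can learn.* For $t\le k$, put

$$\mathcal N_i^t=\sum_{j:\ \operatorname{dist}(i,j)\le t}J_jV_{t-\operatorname{dist}(i,j)} .$$

By (3.4), $J_i^T\mathcal N_i^t\subset V_t$. Since

$$\nabla f_i(x)=\ell x+J_i\big((A_0-\ell I)J_i^Tx-A_0h_0\big),$$

the gradient maps $\mathcal N_i^t$ into itself. Also, $\mathcal N_j^t\subset\mathcal N_i^{t+1}$ whenever $t<k$ and $\operatorname{dist}(i,j)\le1$. Induction gives $\mathcal M_i^t\subset\mathcal N_i^t$, and therefore

$$J_i^T\mathcal M_i^k\subset V_k. \tag{3.5}$$

(d) *The disagreement and the solution.* At most a fraction $2\varepsilon$ of the edges meet the complement of $U$. On every other edge, Lemma 3.2(ii) gives

$$\|J_ih_0-J_jh_0\|^2=2\langle(I-T)h_0,h_0\rangle+O(\varepsilon).$$

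Summing over the edges yields

$$R^2/N=\|B_0^Th_0\|^2+o(1)=1+o(1). \tag{3.6}$$

The vector $\tilde x=J_ih_*$ is the same for all $i\in U$, and $\nabla f_i(\tilde x)=J_ig_*$ for these nodes. Since $\Pi_1g_*=0$, Lemma 3.2(iii) gives $\|N^{-1}\sum_i\nabla f_i(\tilde x)\|=o(1)$. Strong convexity then gives $\|\bar x-\tilde x\|=o(1)$. Hence, uniformly in $i\in U$,

$$J_i^T\bar x=h_*+o(1),\qquad J_i^T\nabla f_i(\bar x)=g_*+o(1). \tag{3.7}$$

(e) *Primal outputs.* Use case (b) of Lemma 3.1. By (3.5) and (3.7), every $\hat x_i\in\mathcal M_i^k$ with $i\in U$ satisfies

$$\sqrt\ell\,\|\hat x_i-\bar x\|\ge\sqrt\ell\,\|J_i^T\hat x_i-h_*\|-o(1)\ge\tfrac12\zeta\gamma_k-o(1).$$

Together with (3.6), this gives $\mathcal D_k\ge\frac12\zeta\gamma_k$.

(f) *Dual outputs.* Use case (a) of Lemma 3.1, and take a dual output with the smallest gap. Because $\sum_iw_i=0$,

$$2G(w)=\sum_i\|w_i-\nabla f_i(\bar x)\|^2_{A_i^{-1}} .$$

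The upper bound and (3.6) give $G(w)=O(N)$. Hence $\sum_i\|w_i\|^2=O(N)$.

Let $\bar w=|U|^{-1}\sum_{i\in U}J_i^Tw_i$. This vector is bounded, and it lies in $V_k$ by (3.5). The map $\Pi_1J_i^T$ is the same for all $i\in U$, so

$$\|\Pi_1\bar w\|\le\frac1{|U|}\Big\|\sum_{i\in U}w_i\Big\|=\frac1{|U|}\Big\|\sum_{i\notin U}w_i\Big\|=O(\sqrt\varepsilon).$$

Thus every limit point of $\bar w$ lies in $V_k\cap\mathcal R(B_0)$.

For $i\in U$ we have $A_i^{-1}\succeq J_iA_0^{-1}J_i^T$. Jensen's inequality, (3.7) and Lemma 3.1(a) now give

$$\frac{2G(w)}N\ge\|\bar w-g_*\|_{A_0^{-1}}^2-o(1)\ge\zeta^2\gamma_k^2-o(1).$$

By (3.6), $\mathcal G_k\ge\zeta\gamma_k$. Letting $\zeta\to1$ completes the proof. $\square$

**Remark 3.1.** The graphs in the lower bound are very large and depend on $k$, and a particular network may admit a better factor. The theorem covers linear-span methods and does not count local work. We have not determined where $\mathcal D_k$ lies between $\gamma_k/2$ and $\gamma_k$.

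## 4. Examples

Both examples are evaluated directly from the formulas above.

**Example 4.1** (after [12]). Let $m=n=1$, $B=1$ and $q=0$. Define $f$ by $f^*(-y)=\Phi(y)$, where

$$\Phi'(y)=\begin{cases}25y,&y<1,\\ y+24,&1\le y<2,\\ 25y-24,&y\ge2.\end{cases}$$

Then $\ell=1/25$, $L=1$, $\rho=2/3$ and $x_*=0$. Method 1.1 with the linearly optimal parameters $\omega=5/9$ and $\tau=1/5$ gives

$$9y^{(k+1)}=13y^{(k)}-4y^{(k-1)}-\Phi'(y^{(k)}).$$

This recurrence has the periodic orbit $792/1225,\ -2208/1225,\ 2592/1225$. For Method 2.1, Theorem 2.2 gives $|\hat x^{(k)}|\le6(2/3)^k|x^{(0)}|$ from every $y^{(0)}$.

**Example 4.2.** The Laplacian of the 10-dimensional cube has $\chi=10$. Table 4.1 compares guaranteed factors for the distance to the solution. It lists the smallest $k$ for which the $k$th power of the factor is at most $10^{-6}$, ignoring prefactors.

Table 4.1: Guaranteed factors and communication rounds for $\chi=10$.

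| Method | Factor | $\kappa=10$ | $\kappa=1000$ |
|---|---|---|---|
| Dual Nesterov method, standard bound [15] | $\sqrt{1-1/K}$ | 263 | 2750 |
| Triple momentum [17] on the dual | $1-1/K$ | 132 | 1375 |
| Method 2.1 | $(K-1)/(K+1)$ | 69 | 691 |

When $\kappa=\chi$, as in the first numerical column, equation (2.1) is explicit. Apart from initialization and output, each step then costs one gradient and one exchange.
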